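# Learning Read-k Polynomials Modulo Composites with Quantum Queries

Claude

*Autonomous unpublished manuscript*

## This paper

- Boolean functions given by a modular polynomial and an accepting set.
- Exact learning when membership queries may be asked in superposition.
- The optimal number of queries, for every bound on how often a variable is read.

## 1. Modular polynomials and the learning model

Fix a finite commutative ring $\mathscr R$ with $1\ne0$, and a degree $d\ge2$. A multilinear polynomial $P$ over $\mathscr R$ and a set $A\subseteq\mathscr R$ represent the function $f:\{0,1\}^n\to\{0,1\}$ that accepts $x$ exactly when $P(x)\in A$.

The polynomial is *read-$k$* if no variable lies in more than $k$ of its monomials. Let $\mathscr C(n,k)$ be the class of functions represented by read-$k$ polynomials of degree at most $d$. We take $1\le k\le n^{d-1}$, where the last value is no restriction at all.

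A *quantum membership query* applies the map $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. The learner knows neither $P$ nor $A$. It must output an exact representation of $f$ with probability at least $2/3$.

## 2. State of affairs

- Chattopadhyay, Gavaldà, Hansen and Thérien [4] learn $\mathscr C(n,k)$ for constant $k$ in deterministic polynomial time, from classical queries. Their main tool is the *magic set*.
- Quantum algorithms are known when the oracle returns the *value* of the polynomial. One query learns a linear form over $\mathbf F_2$ [1]. Montanaro [8] shows that degree-$d$ multilinear polynomials on $\mathbf F_q^n$ take $\Theta(n^{d-1})$ queries.
- Graphs of maximum degree $k$ can be learned from $O(k\log n)$ quantum parity queries [9] or $O(k\log^2n)$ quantum cut queries [7]. These are value oracles for particular quadratic polynomials.

These quantum algorithms put the value of the polynomial into a phase. Our teacher reveals only one bit about that value. Modulo a prime power, this bit is again a polynomial, but its degree is generally larger and the read bound is lost. Modulo 6, it need not have low degree over any field.

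## 3. The question and the result

In [4] the read bound is an assumption that the proof needs. Does it also measure something about the learning problem?

Listing the monomials that contain one given variable takes about
$$B=k\log_2\frac{2n^{d-1}}k$$
bits. Can a quantum learner find all of $f$ at the price of a single variable, whatever the modulus and the accepting set? The answer is yes.

**Theorem 1.** *Let $\mathscr R$ and $d\ge2$ be fixed, and let $1\le k\le n^{d-1}$.*

1. *$\mathscr C(n,k)$ can be learned with $O(B)$ quantum membership queries, in time $2^{O(B)}$.*
2. *It can also be learned with $O(n^{d-1})$ quantum membership queries, in polynomial time.*
3. *Every quantum learner needs $\Omega(B)$ queries. The randomized classical query complexity is $\Theta(nB)$.*

*Both algorithms output a polynomial over $\mathscr R$ of degree at most $d$, together with an accepting set.*

| Class | Classical queries | Quantum queries | Quantum time |
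|---|---|---|---|
| read-constant | $\Theta(n\log n)$ | $\Theta(\log n)$ | polynomial |
| read-$k$ | $\Theta(nB)$ | $\Theta(B)$ | $2^{O(B)}$ |
| unrestricted | $\Theta(n^d)$ | $\Theta(n^{d-1})$ | polynomial |

Remarks:

- For the class of [4], the saving in queries is exponential.
- The output polynomial need not be read-$k$.
- The hidden constants depend only on $\mathscr R$ and $d$, but are very large.

## 4. Notation

Only addition in $\mathscr R$ matters, so we work over finite abelian groups. Throughout, $V\subseteq[n]$ and $t=d+1$. Alphabets, groups and degrees are bounded by constants known to the learner. Since $B$ is concave in $k$, we have $B\ge\log_2(2n)$.

**Colourings.** Let $\Omega=\{0,\dots,j\}$. A *colouring* is an element $\pi\in\Omega^V$. Boolean inputs are identified with subsets of $V$.

- $\pi[v\mapsto c]$ is $\pi$ with the colour of $v$ changed to $c$.
- A map $\Lambda:\Omega^V\to G$ is a *polynomial of degree at most $D$* if it is a sum of functions of at most $D$ coordinates each. For Boolean inputs this is the usual notion.
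- $\Lambda|U$ is obtained by fixing all coordinates outside $U$ to $0$.
- $\partial_v\Lambda(\pi)=\Lambda(\pi)-\Lambda(\pi[v\mapsto0])$.

**Minors.** Let $F$ be a function on the subsets of $V$.

- For $J\subseteq V$ and $Y\subseteq V\setminus J$, put $F_J(Y)=(F(I\cup Y))_{I\subseteq J}$.
- For $\pi\in\{0,\dots,t\}^V$, the *minor* $F^\pi$ is the function $S\mapsto F(\pi^{-1}(S))$ on subsets $S\subseteq[t]$. Its variables are called $z_1,\dots,z_t$.
- $\operatorname{Min}(F)$ is the set of all minors of $F$.

Minors compose: $(F^\pi)^\rho=F^{\rho\circ\pi}$, with the convention $\rho(0)=0$. If $Q=\sum_Mc_Mx^M$, then
$$\text{the coefficient of }z^S\text{ in }Q^\pi\text{ is }\sum_{M:\ \pi(M)=S}c_M.\tag{1}$$

For $e<t$, it follows that $\deg Q\le e$ if and only if all minors of $Q$ have degree at most $e$. Indeed, if $\deg Q>e$, take an inclusion-minimal $M$ with $|M|>e$ and $c_M\ne0$. Colour $M$ onto $[e+1]$ and everything else $0$. The coefficient of $z_1\cdots z_{e+1}$ is then $c_M$.

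**Simple functions.** A function $F$ is *simple* if $F=\Psi\circ\Lambda$, where $\Lambda$ is a polynomial of constant degree over a group of constant size and $\Psi$ is arbitrary.

It is *$B$-simple* if, in addition, the learner can write down for each $v$ a list of $2^{O(B)}$ constant-degree polynomials that contains $\partial_v\Lambda$, in time $2^{O(B)}$. The learner need not know $\Lambda$ or $\Psi$.

The target $f$ is $B$-simple. Indeed, $\partial_vP$ is the sum of the terms containing $x_v$, and there are at most $(3|\mathscr R|n^{d-1}/k)^k=2^{O(B)}$ possibilities for it. An explicitly known polynomial of constant degree is also $B$-simple, with lists of length one.

Both notions are preserved by:

- forming a function of constantly many such functions (take products of the groups and lists);
- fixing coordinates, or shrinking the alphabet;
- passing from $F$ to $\pi\mapsto F^\pi$ (replace each listed polynomial $g$ by $\pi\mapsto g^\pi$).

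Every function that we query below can be evaluated in polynomial time from $O(1)$ values of $f$. By computing and uncomputing, a quantum query to it costs $O(1)$ quantum queries to $f$.

We write $\eta>0$ for an arbitrarily small constant error probability. A run that exceeds its stated resources is stopped.

## 5. Structural properties of polynomials

**Theorem 2** (Péladeau and Thérien [10]; see [4]). *For every finite abelian group $G$ and every $D$ there is a $c$ such that each value of a polynomial $\{0,1\}^V\to G$ of degree at most $D$ is attained at an input of weight at most $c$.*

The theorem is stated for rings in [4], and every finite abelian group is the additive group of a ring. It extends to colourings: given $\pi$, restrict each coordinate $v$ to $\{0,\pi(v)\}$.

Collecting one input for each value gives a *magic set* [4]. This is a set $J$ of constant size such that $\Lambda|J$ has the same range as $\Lambda$.

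We need a set that keeps this property however the other variables are set. Call $J$ *robust* for $\Lambda$ if, from every input, every value of $\Lambda$ can be reached by changing only coordinates in $J$.

**Lemma 3.** *For all $\Omega,G,D$ there are constants $s,L$ with the following property. Let $W_0\subseteq\dots\subseteq W_L$, and let $\Lambda:\Omega^{W_L}\to G$ have degree at most $D$. Then for some $i<L$ there is a set $J\subseteq W_i$ with $|J|\le s$ that is robust for $\Lambda|W_{i+1}$.*

*Proof.* We use induction on $D$, for all groups at once. For $D=0$ take $L=1$ and $J=\emptyset$.

Let $D\ge1$, and let $s_0$ bound the size of magic sets. Let $s',L'$ work in degree $D-1$ for all groups of order at most $|G|^{|\Omega|^{s_0}}$. Put $s=s_0+s'$ and $L=|G|L'$.

The ranges of the $\Lambda|W_i$ are nonempty and nested. So there is an $a$ such that they equal one set $E$ for all $a\le i\le a+L'$. Choose a magic set $J_0\subseteq W_a$ for $\Lambda|W_a$. For a colouring $y$ of the remaining variables, put
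$$\Phi(y)=\bigl(\Lambda(b,y)-\Lambda(0,y)\bigr)_{b\in\Omega^{J_0}}.$$
Summands that do not involve $J_0$ cancel, so $\Phi$ has degree at most $D-1$.

Apply the induction hypothesis to $\Phi$ and the sets $W_i\setminus J_0$ for $a\le i\le a+L'$. We obtain an $i$ with $a\le i<a+L'$, and a set $J_1\subseteq W_i\setminus J_0$ that is robust for $\Phi|(W_{i+1}\setminus J_0)$.

Now let $y$ be supported in $W_{i+1}\setminus J_0$. Change it on $J_1$ to some $y'$ with $\Phi(y')=\Phi(0)$. Then $\{\Lambda(b,y')\}_b$ is a translate of $\{\Lambda(b,0)\}_b=E$. It is also a subset of $E$, so it equals $E$. Thus $J_0\cup J_1$ is robust. ∎

**Corollary 4.** *Every polynomial of constant degree has a robust set of constant size. A simple function takes each of its values on a constant fraction of all inputs. Two distinct simple functions differ on a constant fraction of all inputs.*

*Proof.* Take every $W_i$ equal to $V$. A robust set of size $s$ gives each value probability at least $|\Omega|^{-s}$. For the last claim, apply the second to the pair of functions. ∎

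**Lemma 5.** *Let $F$ be a simple function on the subsets of $V$. With $O(\log n)$ classical queries, polynomial time and error $\eta$, one can find $\operatorname{Min}(F)$ and a set $W$ with $\operatorname{Min}(F|W)=\operatorname{Min}(F)$. The size of $W$ is bounded by a constant independent of $\eta$.*

*Proof.* Write $F=\Psi\circ\Lambda$. By Corollary 4, constantly many random colourings exhibit every minor, except with probability $\eta$. Keep one colouring $\pi$ for each minor, and shrink its support $U$ as follows.

Let $c\ge1$ be the constant of Theorem 2 for the polynomial $\pi\mapsto\Lambda^\pi$. While $|U|>4c$, split $U$ into $2c$ nearly equal parts. Give each part a Boolean variable that says whether it keeps its colours or is set to $0$.

By Theorem 2, keeping some $c$ or fewer parts preserves $\Lambda^\pi$, and hence $F^\pi$. We find a choice preserving $F^\pi$ by trying all of them. This costs $O(1)$ queries and reduces $|U|$ by at least a quarter.

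Let $W$ be the union of the final supports. ∎

## 6. Learning a form

A *form of order $j$* over $G$ is a function on $\{0,\dots,j\}^V$ of the shape
$$T(\pi)=\sum_{v_1\in\pi^{-1}(1),\ \dots,\ v_j\in\pi^{-1}(j)}a_{v_1\dots v_j}.$$
Its *row* at $v$ is $T_v(\pi)=T(\pi[v\mapsto j])$, for $\pi\in\{0,\dots,j-1\}^V$. The row does not depend on $\pi(v)$, and it is a form of order $j-1$ on $V\setminus\{v\}$.

The only quantum step in the paper is the following version of the Bernstein–Vazirani algorithm. Similar uses appear in [7, 8, 9].

**Lemma 6.** *Given $\pi\in\{0,\dots,j-1\}^V$, one can find $T_v(\pi)$ for all $v$ with $\pi(v)=0$, using $O(1)$ quantum queries to $T$.*

*Proof.* Treating the cyclic factors separately, assume $G=\mathbf Z_m$. Let $U=\pi^{-1}(0)$. For $Y\subseteq U$ we have $T(\pi[Y\mapsto j])=\sum_{v\in Y}T_v(\pi)$.

A vector $w\in\{0,\dots,m-1\}^U$ is the sum of the indicators of the sets $\{v:w_v\ge b\}$ for $1\le b<m$. So $m-1$ queries evaluate $\ell(w)=\sum_vw_vT_v(\pi)$.

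Apply the phase $\exp(2\pi\mathrm i\,\ell(w)/m)$ to the uniform superposition over $w$. The inverse Fourier transform over $\mathbf Z_m^U$ returns the coefficients of $\ell$. ∎

Letting the $j-1$ colour classes run over singletons learns any form in polynomial time with $O(n^{j-1})$ queries.

To do better we cannot rely on sparse rows. For example, let $Q$ be a read-once quadratic and $L_1,L_2$ be linear forms over $\mathbf F_2$. The function $Q+L_1L_2$ is represented by the read-twice polynomial $(Q,L_1,L_2)$ over $\mathbf F_2^3$, yet its own rows can all be dense.

Instead, we show that rows come in constantly many types. Given one row of a type, every other row of that type can be described in $O(B)$ bits.

**Lemma 7.** *The coefficients of a $B$-simple form of constant order can be found with $O(B)$ quantum queries, in time $2^{O(B)}$ and with error $\eta$.*

*Proof.* We use induction on the order $j$. For $j=1$, apply Lemma 6 with $\pi=0$.

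Let $j\ge2$ and $T=\Psi\circ\Lambda$. Put $\Lambda_v(\pi)=\Lambda(\pi[v\mapsto j])$ for $\pi\in\{0,\dots,j-1\}^V$. The *type* of $v$ is the range of $\Lambda_v$. There are constantly many types, and the learner does not need to know them.

*Describing one row by another.* Let $u$ and $v$ have the same type. Let $J$ be a robust set for $\Lambda_u$, of size at most a constant $s$. For every $\pi$, some $\pi'$ that agrees with $\pi$ outside $J$ satisfies
$$\Lambda(\pi'[u\mapsto j])-\Lambda(\pi[v\mapsto j])=0.\tag{2}$$
For any such $\pi'$ we have $T_v(\pi)=T_u(\pi')$.

The two colourings in (2) agree outside $K=J\cup\{u,v\}$. Set the coordinates of $K$ to $0$ one at a time in both. This writes the left side of (2) as a signed sum of at most $2|K|$ values of the polynomials $\partial_w\Lambda$, for $w\in K$.

A *guess* for $(u,v)$ consists of a set $J$ of size at most $s$ and, for each $w\in J\cup\{u,v\}$, a member of the list for $\partial_w\Lambda$. A guess defines a function $h$ as follows:

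- Given $\pi$, run through the recolourings $\pi'$ of $J$ in a fixed order.
- Take the first for which the signed sum, computed from the guessed polynomials, is zero. If there is none, take $\pi'=\pi$.
- Put $h(\pi)=T_u(\pi')$.

There are $n^{O(1)}2^{O(B)}=2^{O(B)}$ guesses. Every $h$ is a function of constantly many polynomials of constant degree. So it is simple, with constants that do not depend on the guess. If $u$ and $v$ have the same type, some guess gives $h=T_v$.

*The algorithm.* While some row is unknown, do the following.

1. Pick an unknown row $T_u$. It is a $B$-simple form of order $j-1$, so learn it by induction.
2. Draw $CB$ fresh uniform colourings $\pi\in\{0,\dots,j-1\}^V$, for a large constant $C$. Apply Lemma 6 to each.
3. For each unknown row $T_v$, look for a guess for $(u,v)$ whose function $h$ agrees with $T_v$ on all samples with $\pi(v)=0$. If there is one, read off the coefficients of $T_v$ by evaluating $h$ at the colourings with $\pi(v)=0$ whose nonzero colour classes are singletons.

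Step 3 makes no queries.

Suppose $h$ and $T_v$ differ somewhere on $\{\pi:\pi(v)=0\}$. By Corollary 4, each sample exposes this with constant probability. A union bound over all $v$ and all guesses shows that, for large $C$, the probability of accepting any such $h$ is as small a constant as we wish.

If no error occurs, each pass determines all rows of the type of $u$. The number of passes is therefore constant. ∎

## 7. A template for learning

Two difficulties remain.

- The teacher supplies $f$, and not a form.
- Parts of $P$ may have no effect on $f$, so the learner cannot expect to find a robust set for $P$ itself.

We solve a more general problem, in which failure yields a short certificate. The certificates will lead the learner to a set that is good enough.

Let $F$ map the subsets of $V$ to a constant-size set $\Sigma$, and let $0\le e\le d$.

- A *specification of degree $e$* is a set $\mathcal X$ of pairs $(\varphi,q)$ of functions on the subsets of $[t]$. Here $\varphi$ takes values in $\Sigma$, and $q$ is a polynomial of degree at most $e$ over a group $G$.
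- A *solution on $U\subseteq V$* is a $G$-valued function $Q$ on the subsets of $U$ with $\operatorname{Min}(F|U,Q)\subseteq\mathcal X$. By Section 4, it has degree at most $e$.
- An *obstruction* is a set $U$ on which there is no solution. Solutions restrict to subsets, so supersets of obstructions are obstructions.

**Proposition 8.** *Given a specification and quantum queries to a $B$-simple $F$, one can find, with error $\eta$, either a solution on $V$ or an obstruction of constant size. This takes $O(B)$ queries and time $2^{O(B)}$, or alternatively $O(n^{d-1})$ queries and polynomial time.*

The proof sets aside constantly many variables and recovers the polynomial from data of lower degree. This pattern of induction comes from the Noetherianity theorems of Draisma [5] and of Blatter, Draisma and Rupniewski [3]. Those works concern a single field, as does the classical decomposition algorithm of [2]. Here robust sets replace the field arguments.

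## 8. Using a robust set

Fix a specification $\mathcal X$ of degree $e\ge1$ and a constant-size set $J\subseteq V$. We look for a solution of the shape
$$Q(I\cup Y)=Q_0(Y)+\Phi(Y)_I\qquad(I\subseteq J,\ Y\subseteq V\setminus J).\tag{3}$$

A *table over $J$* is a set $\mathcal T$ of triples $(\varphi,\delta,q)$ of functions on the subsets of $[t]$. The three functions take values in $\Sigma^{2^J}$, $G^{2^J}$ and $G$ respectively, and the triples stand for minors of $(F_J,\Phi,Q_0)$. We require that:

- $\mathcal T$ is closed under taking minors;
- $\deg\delta\le e-1$ and $\deg q\le e$ in every triple;
- all the $q$ have the same constant term.

Let $\mathcal H$ be the group generated by the differences $q-q'$, where $(\varphi,\delta,q)$ and $(\varphi,\delta,q')$ both lie in $\mathcal T$.

The table is *sound* if, for every $(\varphi,\delta,q)\in\mathcal T$, every $h\in\mathcal H$ and every $\sigma\in\{0,\dots,t\}^J$, the function
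$$S\mapsto\Bigl(\varphi(S)_{\sigma^{-1}(S)},\ \ q(S)+h(S)+\delta(S)_{\sigma^{-1}(S)}\Bigr)\tag{4}$$
belongs to $\mathcal X$. There are constantly many tables over $J$, and soundness can be checked without queries.

Deleting the third component of every triple gives the *reduced specification* $\mathcal X_{\mathcal T}$ for $F_J$. It has degree $e-1$.

**Lemma 9.** *Let $Q$ be a solution on $U$, and let $J\subseteq U$ be robust for the map $\pi\mapsto(F|U,Q)^\pi$. Then there is a sound table over $J$ whose reduced specification has a solution on $U\setminus J$.*

*Proof.* For $Y\subseteq U\setminus J$, put $Q_0(Y)=Q(Y)$ and $\Phi(Y)_I=Q(I\cup Y)-Q(Y)$. Let $\mathcal T$ be the set of minors of $(F_J,\Phi,Q_0)$ on $U\setminus J$. This is a table, and $\Phi$ solves $\mathcal X_{\mathcal T}$ on $U\setminus J$.

Put $\mathcal X_0=\operatorname{Min}(F|U,Q)\subseteq\mathcal X$. Fix a triple in $\mathcal T$, coming from a colouring $\pi$. For $h=0$, the function (4) is $(F|U,Q)^{\sigma\cup\pi}$. By robustness, it runs through all of $\mathcal X_0$ as $\sigma$ varies.

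Apply this to two triples $(\varphi,\delta,q)$ and $(\varphi,\delta,q')$. It shows that adding $q-q'$ to the second component maps $\mathcal X_0$ onto itself. The same then holds for every $h\in\mathcal H$, so $\mathcal T$ is sound. ∎

**Lemma 10.** *Let $\mathcal T$ be a sound table over $J$, and let $\Phi$ be an explicitly given solution of $\mathcal X_{\mathcal T}$ on $V\setminus J$. If $F$ is $B$-simple, a solution of $\mathcal X$ on $V$ can be found by learning $e$ forms. Each form is $B$-simple, has order at most $e$, and can be evaluated with $O(1)$ queries to $F$.*

*Proof.* We describe $\mathcal H$, construct $Q_0$, and then show how to learn it.

*The group $\mathcal H$.* It is closed under minors, because $\mathcal T$ is. By Möbius inversion, each term of a polynomial is a signed sum of its restrictions. So $\mathcal H$ contains every term of each of its members.

Put $H_j=\{g\in G:gz_1\cdots z_j\in\mathcal H\}$. Permuting variables shows that $\mathcal H$ consists exactly of the polynomials with zero constant term whose degree-$j$ coefficients lie in $H_j$, for every $j\ge1$. Identifying two variables shows that $H_{j+1}\subseteq H_j$ for $j\ge1$.

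*The coefficients.* Call $q$ *valid* for a colouring $\pi$ of $V\setminus J$ if $((F_J)^\pi,\Phi^\pi,q)\in\mathcal T$. A valid $q$ exists, since $\Phi$ is a solution, and it is unique modulo $\mathcal H$. If $q$ is valid for $\pi$, then $q^\rho$ is valid for $\rho\circ\pi$.

Let $Y_1,\dots,Y_j\subseteq V\setminus J$ be disjoint, with $1\le j\le t$. Colour each $Y_i$ by $i$ and the rest by $0$. Define
$$\tau(Y_1,\dots,Y_j)\in G/H_j$$
to be the class of the coefficient of $z_1\cdots z_j$ in a valid $q$. It has the following properties.

- **(a)** It is symmetric. If $q$ is valid for any $\pi$ and $S\neq\emptyset$, the coefficient of $z^S$ in $q$ has class $\tau((\pi^{-1}(i))_{i\in S})$. This follows by deleting the colours outside $S$ and renaming the rest.
- **(b)** It vanishes if $j>e$, since $\deg q\le e$. It also vanishes if some $Y_i$ is empty, since deleting colour $i$ then leaves the colouring unchanged.
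- **(c)** For $j\le e$ and disjoint sets $Y,Y',Y_2,\dots,Y_j$, we have, modulo $H_j$,
$$\tau(Y\cup Y',Y_2,\dots)=\tau(Y,Y_2,\dots)+\tau(Y',Y_2,\dots)+\tau(Y,Y',Y_2,\dots).$$
  To see this, give the $j+1\le t$ sets different colours and merge the first two. Then use (1), (a) and $H_{j+1}\subseteq H_j$.

For $M=\{v_1,\dots,v_j\}$ with $1\le j\le e$, let $c_M\in G$ be *any* representative of $\tau(\{v_1\},\dots,\{v_j\})$. Let $c_\emptyset$ be the common constant term in $\mathcal T$, and put $Q_0=\sum_{|M|\le e}c_Mx^M$. We claim that
$$\tau(Y_1,\dots,Y_j)=\sum_{\substack{M\subseteq Y_1\cup\dots\cup Y_j\\ M\text{ meets every }Y_i}}c_M\pmod{H_j}.\tag{5}$$
The right side is symmetric and satisfies (b) and (c). The two sides agree when all the sets are singletons. For nonempty sets, splitting one of them with (c) decreases $\sum_i(|Y_i|-1)$ in all three terms. So (5) follows by induction.

By (1), (a) and (5), we have $Q_0^\pi-q\in\mathcal H$ whenever $q$ is valid for $\pi$. Define $Q$ by (3). Every minor of $(F,Q)$ then has the shape (4). Since $\mathcal T$ is sound, $Q$ is a solution.

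*Finding the coefficients.* Proceed in the order $j=e,e-1,\dots,1$. Suppose representatives have been chosen in all degrees above $j$, giving a known polynomial $Q_{>j}$. Subtract its contribution from (5). What remains is a form of order $j$ over $G/H_j$, whose coefficients are the classes of the $c_M$ with $|M|=j$.

The value of this form at $\pi$ is a known function of $(F_J)^\pi$, $\Phi^\pi$ and $Q_{>j}^\pi$. It is therefore $B$-simple, and it costs $O(1)$ queries to $F$. Learn it and choose representatives. ∎

## 9. The search

*Proof of Proposition 8.* We use induction on $e$. Write $F=\Psi\circ\Lambda$.

For $e=0$, every solution is constant. Use Lemma 5 to find $\operatorname{Min}(F)$ and $W$. If some constant is a solution on $V$, return it. Otherwise $W$ is an obstruction.

Let $e\ge1$. Take the constants $s,L$ of Lemma 3 for polynomials $\pi\mapsto(\Lambda^\pi,Q^\pi)$ with $\deg Q\le e$. Start with $W_0=\emptyset$, and do the following for $i=0,\dots,L-1$.

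1. For each $J\subseteq W_i$ with $|J|\le s$, and each sound table $\mathcal T$ over $J$, run the degree-$(e-1)$ algorithm on $F_J$ and $\mathcal X_{\mathcal T}$.
2. If some run returns a solution $\Phi$, extend it by Lemma 10 and stop.
3. Otherwise, let $W_{i+1}$ be the union of $W_i$ and all the obstructions returned.

If all $L$ rounds end without a solution, return $W_L$. This set has constant size.

We show that $W_L$ is an obstruction. Suppose that $Q$ is a solution on $W_L$. Lemma 3 gives an $i<L$ and a set $J\subseteq W_i$, of size at most $s$, that is robust for $\pi\mapsto(\Lambda^\pi,Q^\pi)$ on $W_{i+1}$. Then $J$ is also robust for $\pi\mapsto(F^\pi,Q^\pi)$ on $W_{i+1}$.

By Lemma 9, some sound table over $J$ has a reduced specification that is solvable on $W_{i+1}\setminus J$. But round $i$ tried this table and placed an obstruction for it inside $W_{i+1}\setminus J$. This is a contradiction.

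The whole recursion calls Lemma 5 and learns a form only a constant number of times, and this number does not depend on $\eta$. The errors can therefore be made to sum to at most $\eta$. Learning the forms by Lemma 7 gives the first resource bound. Learning them directly by Lemma 6 gives the second. ∎

*Proof of Theorem 1, parts 1 and 2.* For each $A\subseteq\mathscr R$, apply Proposition 8 to $F=f$ and
$$\mathcal X_A=\{(\varphi,q):\ \deg q\le d,\ \text{ and }\varphi(S)=1\iff q(S)\in A\text{ for all }S\subseteq[t]\}.$$
The solutions on $[n]$ are exactly the polynomials $Q$ of degree at most $d$ such that $(Q,A)$ represents $f$. For the accepting set of the target there is no obstruction, so some run returns a solution. Take $\eta=2^{-|\mathscr R|}/3$. ∎

## 10. Matching bounds

We use the following counting bound of Servedio and Gortler [11]; see also [6]. Exactly learning a class $\mathscr C$ of functions on $\{0,1\}^n$ requires $\Omega((\log|\mathscr C|)/n)$ quantum membership queries.

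**Lemma 11.** $\log_2|\mathscr C(n,k)|=\Theta(nB)$.

*Proof.* A polynomial is determined by its constant term and the $n$ polynomials $\partial_vP$. This gives the upper bound.

For the lower bound, let $n$ be large and put $\nu=\lfloor n/d\rfloor$. We may assume $k\le\nu^{d-1}$, since $B=\Theta(n^{d-1})$ for this and all larger values of $k$.

Let $E$ be a $d$-uniform hypergraph of maximum degree at most $k$. The polynomial $\sum_{M\in E}x^M$ is read-$k$. With accepting set $\{1\}$, it accepts a $d$-set $M$ exactly when $M\in E$. So distinct hypergraphs give distinct functions.

Take $d$ disjoint parts of size $\nu$. Choose $\mu=\lfloor k\nu/(4d)\rfloor$ edges in turn, each with one vertex in every part. At any time, each part has at most $\nu/(4d)$ vertices of degree $k$. These vertices exclude at most $\nu^d/4$ edges, and at most $\nu^d/4$ edges have already been used. Hence at least $\nu^d/2$ choices remain. The number of hypergraphs is at least
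$$\frac{(\nu^d/2)^\mu}{\mu!}\ \ge\ \Bigl(\frac{2d\,\nu^{d-1}}k\Bigr)^{\mu}=2^{\Omega(nB)}.\qquad∎$$

*Proof of Theorem 1, part 3.* The quantum lower bound follows from Lemma 11 and the counting bound.

With its coins fixed, a classical learner making $q$ queries identifies at most $2^q$ functions. So it needs $\Omega(nB)$ queries. Conversely, distinct members of $\mathscr C(n,k)$ differ on a constant fraction of inputs, by Corollary 4. By a union bound, $O(nB)$ uniformly random queries determine the target with probability at least $2/3$. ∎

## 11. Conclusion

New result:

- Over every fixed finite ring, and with any accepting set, learning read-$k$ polynomials of constant degree $d\ge2$ takes at most $O(k\log(2n^{d-1}/k))$ quantum membership queries. This is optimal for the class $\mathscr C(n,k)$ at every $k$, and is a factor $\Theta(n)$ below the classical cost.

Questions:

- The query-optimal algorithms run in polynomial time when $k=O(1)$ and when $k=\Omega(n^{d-1})$. Is polynomial time possible in between?
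- Can the same query bound be achieved with zero error?

## References

1. E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.* 26, 1997.
2. A. Bhattacharyya and A. Bhowmick. Using higher-order Fourier analysis over general fields. arXiv:1505.00619.
3. A. Blatter, J. Draisma and F. Rupniewski. A tensor restriction theorem over finite fields. arXiv:2211.12319.
4. A. Chattopadhyay, R. Gavaldà, K. A. Hansen and D. Thérien. Learning read-constant polynomials of constant degree modulo composites. *CSR 2011*.
5. J. Draisma. Topological Noetherianity of polynomial functors. *J. Amer. Math. Soc.* 32, 2019.
6. E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A* 60, 1999.
7. T. Lee, M. Santha and S. Zhang. Quantum algorithms for graph problems with cut queries. *SODA 2021*.
8. A. Montanaro. The quantum query complexity of learning multilinear polynomials. *Inform. Process. Lett.* 112, 2012.
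9. A. Montanaro and C. Shao. Quantum algorithms for learning a hidden graph. *TQC 2022*.
10. P. Péladeau and D. Thérien. Sur les langages reconnus par des groupes nilpotents. *C. R. Acad. Sci. Paris Sér. I* 306, 1988.
11. R. Servedio and S. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM J. Comput.* 33, 2004.
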